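\documentclass[a4paper,10pt]{amsart}

\usepackage{amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
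\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\slot}{{\,\cdot\,}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1.}\ }

\title[Sharp bit complexity on Banach spaces]{Operator Learning on Banach Spaces: \\ The Sharp Bit Complexity of Lipschitz Operators in Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how accurately $B$ bits can describe an arbitrary Lipschitz functional of a random input function. Sharp rates for approximation in expectation were previously available only on Hilbert spaces, which excludes stability in the sup-norm and in $L^1$. For a large class of measures $\mu$ on Banach spaces, with small ball probabilities $\exp(-\Theta(r^{-1/\beta}))$, we prove that the optimal $L^p(\mu)$-error is of order $p\,(\log B)^{-\beta-1}$, uniformly for $1\le p\le\log B$. Averaging over the inputs thus gains exactly one power of $\log B$ over uniform approximation, and this gain is lost linearly in $p$. The class contains Wiener measure and every Gaussian field on the torus with a Sobolev Cameron--Martin space, in any norm between $L^1$ and the sup-norm, as well as non-Gaussian measures. We also obtain the sharp sampling rate, and the sharp rate $(\log\log B)(\log B)^{-\beta-1}$ for operators whose outputs are measured in the sup-norm.
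\end{abstract}

\maketitle

\section{Introduction}

A neural operator approximates a map between function spaces by a model with finitely many parameters. Often the only available information about this map is a stability estimate. It is therefore natural to ask how large a model must be to approximate every Lipschitz operator.

If size means the number of real parameters, the answer depends on the architecture. Standard ReLU architectures require exponentially many parameters \cite{LanPCA,LS}, while more expressive ones do not \cite{SSZ}. Lanthaler \cite{Lan} removed this ambiguity by counting bits, so that the optimal size is the metric entropy of the Lipschitz class. He considered two settings.
\begin{enumerate}[(i)]
\item In \emph{uniform approximation} over a compact set with entropy of order $r^{-1/\beta}$ at scale $r$, the error of a $B$-bit model is at least of order $(\log B)^{-\beta}$. This holds in every Banach space, and a look-up table attains it.
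\item In \emph{approximation in expectation}, he assumed that the input has independent coordinates in a Hilbert space, with standard deviations of order $j^{-\alpha}$. He proved the lower bound $(\log B)^{-\alpha-1}$.
\end{enumerate}
Unlike the first result, the second is tied to an orthonormal basis and has no matching upper bound. It leaves open how much is gained by averaging, and which property of the input measure determines the rate.

There has been much progress on Hilbert spaces. Sampling rates were studied in \cite{KLM,AMP}, and Hermite approximation through Gaussian Sobolev spaces in \cite{AGM}. Bizeul and Klartag \cite{BK} proved sharp entropy bounds for Euclidean Lipschitz functions in high dimension. The closest result to ours is due to Liu \cite{Liu}: for product measures as in (ii), with Gaussian or uniform coordinates, the optimal $L^2$-error for functionals from $N$ random samples is of order $(\log N)^{-\alpha-1/2}$. Liu also determines the dependence on the dimension of a Hilbert output space.

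Many nonsmooth operators, however, come with a stability estimate in a different norm. An order-preserving map is nonexpansive in the sup-norm if it commutes with the addition of constants, and in $L^1$ if it preserves mass \cite{CT}. These are the basic estimates for Hamilton--Jacobi equations, optimal stopping and scalar conservation laws. The sharp upper bounds cited above rest on the sum of the \emph{squared} partial derivatives. In the sup-norm, a Lipschitz condition controls the sum of their \emph{absolute values} on each wavelet level, and passing to squares loses half a power of $\log B$. To our knowledge, the correct rate was unknown even for Brownian motion in $C[0,1]$.

\head{Main contributions}
\begin{itemize}
\item For a large class of measures on Banach spaces, with small ball exponent $1/\beta$, we show that the optimal $B$-bit error in $L^p(\mu)$ is of order
\[
\frac{p}{\log B}\,(\log B)^{-\beta},\qquad 1\le p\le\log B
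\]
(Theorem \ref{thm:main}). This one formula connects the settings (i) and (ii). For fixed $p$, it gives $(\log B)^{-3/2}$ for Brownian motion in $C[0,1]$, and $(\log B)^{-\alpha-1/2}$ for the Gaussian measures in (ii).
\item For Gaussian measures we express the rate through the small ball function alone (Theorem \ref{thm:gauss}). The lower bound holds on every separable Banach space. The upper bound holds whenever the Cameron--Martin space has a Riesz basis that is unconditional in the input norm, and for arbitrary covariances on $L^q$ with $1\le q\le2$.
\item We deduce sharp rates for function-valued operators, for learning from point evaluations, and for generic functionals.
\end{itemize}

The main work lies in the upper bound. We approximate the level sets of a functional, for which absolute values of derivatives are the natural quantity, and then pass from $L^1$ to $L^p$ by an iteration inside the Lipschitz class.

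Several ingredients have precedents. The spectral concentration of sets of small Gaussian perimeter goes back to Pisier and Ledoux \cite{Pis,Led}, and was used for learning in \cite{KOS}. Austin \cite{Aus}, building on Friedgut's theorem \cite{Fri}, used $L^1$-influences to show that $\ell^\infty$-Lipschitz functions essentially depend on few coordinates. We count weighted Hermite indices by a generating function, as in \cite{Liu}. Our iteration is in the spirit of boosting \cite{Sch} and of greedy convex approximation \cite{DGDS}. The lower bound combines the signed bumps of \cite{Lan} with the random partitions of Miller, Peng and Xu \cite{MPX}; random bumps on a torus also appear in \cite{Liu}.

\head{Overview}
Section \ref{sec:main} states the results and reduces them to two entropy estimates. The lower estimate is proved in Section \ref{sec:lower} and the upper estimate in Section \ref{sec:upper}. Section \ref{sec:conclusion} discusses what remains open. The appendices contain auxiliary results on Gaussian measures.

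\section{Main Results}
\label{sec:main}

\subsection{Approximation theoretic setting}

Let $\cX$ be a separable Banach space with a Borel probability measure $\mu$. We write $\Lip_1(\cX)$ for the set of $1$-Lipschitz maps $\cG:\cX\to[-1,1]$. Balls are closed, and $\log$ is the natural logarithm. The metric entropy $\cH(\mathsf A;\epsilon)_{\mathsf V}$ is the base-two logarithm of the least number of $\epsilon$-balls in $\mathsf V$ that cover $\mathsf A$. The constants $c,C>0$ may change from line to line.

Following \cite{Lan}, a $B$-bit architecture is a map $\Phi:\cX\times\Theta\to\R$, measurable in its first argument, with $|\Theta|\le2^B$.

\begin{definition}[Optimal $B$-bit error]
For $B\in\N$ and $1\le p<\infty$, let
\[
\Err_B(\mu,p)=\inf_{\Phi}\ \sup_{\cG\in\Lip_1(\cX)}\ \min_{\theta\in\Theta}\Vert\cG-\Phi(\slot;\theta)\Vert_{L^p(\mu)},
\]
where the infimum is over all $B$-bit architectures. Equivalently, $\Err_B(\mu,p)$ is the infimum of all $\epsilon$ with $\cH(\Lip_1(\cX);\epsilon)_{L^p(\mu)}\le B$.
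\end{definition}

\head{Input measures}
Let $\gamma$ be the law of a sequence of independent standard normal variables. More generally, let $\gamma_\Sigma$ be the law of a centered Gaussian sequence with covariance matrix $\Sigma$. We always assume that
\begin{equation}
\label{eq:cov}
I\le\Sigma\le\kappa I\qquad\text{for some }\kappa\in\N,
\end{equation}
as quadratic forms on finitely supported sequences. No off-diagonal decay rate is prescribed. For $\beta>0$, let $\cS_\beta$ be the Banach space of sequences with finite norm
\[
\Vert w\Vert_\beta=\sum_{b\ge0}2^{-\beta b}\max_{2^b\le j<2^{b+1}}|w_j|.
\]
Under $\gamma_\Sigma$ the $b$-th maximum has expectation $O(\sqrt{b+1})$, so $\gamma_\Sigma(\cS_\beta)=1$.

\begin{assumption}
\label{ass:main}
For some $\beta>0$ the following hold.
\begin{enumerate}[(i)]
\item $\mu$ is the image of a measure $\gamma_\Sigma$ under a Lipschitz map $T:\cS_\beta\to\cX$.
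\item There are $c_0,r_0>0$ such that every ball of radius $r\le r_0$ has $\mu$-measure at most $\exp(-c_0r^{-1/\beta})$.
\end{enumerate}
\end{assumption}

The first condition says that the input is generated from Gaussian noise with regularity at least $\beta$; the map $T$ may be nonlinear. The second says that the input is no more regular than that.

\subsection{Sharp minimax bounds}

\begin{theorem}
\label{thm:main}
Under Assumption \ref{ass:main}, there are $c,C,B_0>0$ such that
\[
\frac{c\,p}{(\log B)^{\beta+1}}\ \le\ \Err_B(\mu,p)\ \le\ \frac{C\,p}{(\log B)^{\beta+1}}
\]
for all $B\ge B_0$ and all $1\le p\le\log B$. The upper bound requires only condition (i). In particular, for fixed $p$,
\[
\log\cH(\Lip_1(\cX);\epsilon)_{L^p(\mu)}\asymp\epsilon^{-1/(\beta+1)}\qquad(\epsilon\to0).
\]
\end{theorem}

\begin{proof}
Let $\Lambda>0$ be a Lipschitz constant of $T$. By Lemma \ref{lem:smallball}, there is $A>0$ with
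\begin{equation}
\label{eq:sb}
\gamma_\Sigma(\Vert w\Vert_\beta\le An^{-\beta})\ge e^{-n}\qquad\text{for all real }n\ge1.
\end{equation}

For the lower bound, put $n=2\log B+4$ and $r=\frac14(c_0/n)^\beta$. For large $B$, every ball of radius $4r$ has measure at most $e^{-n}$. Let $n'=C'n$, with a constant $C'\ge1$ so large that $3\Lambda A(n')^{-\beta}\le r$. We apply Lemma \ref{lem:cover} in $\cS_\beta$, using \eqref{eq:sb} at $n'$, and map the centers by $T$. This gives at most $e^{2n'}$ balls of radius $r$ which cover half of the mass of $\mu$. Since $B\le e^{n-p}/32$, Proposition \ref{prop:lower} with $m=2n'$ yields $\Err_B(\mu,p)\ge pr/(180n')$, as required.

For the upper bound, we norm $\cS_\beta$ by $\Lambda\Vert\slot\Vert_\beta$. By \eqref{eq:sb}, Proposition \ref{prop:upper} applies for every $n\ge1$, with $\delta=\beta$ and $r=\Lambda An^{-\beta}$. Let $C_*$ be its constant, and choose
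\[
n=\frac{\log B}{2C_*},\qquad \epsilon=\frac{C_*pr}{n}.
\]
If $\epsilon>1$, then $\Err_B(\mu,p)\le\epsilon$ trivially. Otherwise the entropy at scale $\epsilon$ is at most $\sqrt B\,(p\log(8/\epsilon))^3$. For large $B$ this is at most $B$, uniformly in $1\le p\le\log B$.
\end{proof}

At $p=\log B$ the rate is $(\log B)^{-\beta}$, which is the rate of uniform approximation on a compact set with the same exponent $\beta$.

For a centered Gaussian measure, the rate can be expressed without reference to a generating map. Define the inverse small ball function
\[
r_\mu(n)=\inf\{r>0:\ \mu(\Vert u\Vert_\cX\le r)\ge e^{-n}\}.
\]
We suppose that it is positive and lies between two power laws: for some $C_0\ge1$ and $0<\delta\le\delta'$,
\begin{equation}
\label{eq:reg}
C_0^{-1}t^{-\delta'}\le\frac{r_\mu(tn)}{r_\mu(n)}\le C_0t^{-\delta}\qquad(t,n\ge1).
\end{equation}
This allows, for instance, $r_\mu(n)\asymp n^{-\beta}\log^a(2n)$ with any $a\in\R$.

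\begin{theorem}
\label{thm:gauss}
Let $\mu$ be a centered Gaussian measure on a separable Banach space $\cX$, satisfying \eqref{eq:reg}. Then, for large $B$ and all $1\le p\le\log B$,
\[
\Err_B(\mu,p)\ge c\,\frac{p}{\log B}\,r_\mu(\log B).
\]
The reverse inequality holds, with another constant, in each of the following cases:
\begin{enumerate}[(a)]
\item the Cameron--Martin space $H_\mu$ has a Riesz basis which is an unconditional basic sequence in $\cX$;
\item $\cX=L^q(D)$, where $D\subset\R^d$ is open and $1\le q\le2$.
\end{enumerate}
The constants do not depend on $B$ or $p$.
\end{theorem}

\begin{proof}
Put $n=2\log B+4$ and $r=r_\mu(n)/5$. By Anderson's inequality, all balls of radius $4r$ have measure at most $e^{-n}$. By \eqref{eq:reg}, we have $3r_\mu(n')\le r$ for $n'=C'n$ and a constant $C'\ge1$. Lemma \ref{lem:cover} and Proposition \ref{prop:lower} now give the lower bound as before.

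In case (a), let $(\psi_j)$ be the basis. Its closed span in $\cX$ is the closure of $H_\mu$, and so has full measure. Its coefficient functionals $\psi_j^*$ satisfy
\[
\E\Big|\sum_ja_j\psi_j^*(u)\Big|^2=\sup_{\Vert h\Vert_{H_\mu}\le1}\Big|\sum_ja_j\psi_j^*(h)\Big|^2\asymp\sum_ja_j^2 .
\]
After multiplying all $\psi_j$ by one constant, the coefficient sequence therefore has a law $\gamma_\Sigma$ satisfying \eqref{eq:cov}. Let $\cS$ consist of the sequences for which $Tw=\sum_jw_j\psi_j$ converges, and put
\[
\Vert w\Vert_\cS=\sup_{|a_j|\le1}\Big\Vert\sum_ja_jw_j\psi_j\Big\Vert_\cX.
\]
Unconditionality gives $\Vert Tw\Vert_\cX\le\Vert w\Vert_\cS\le C\Vert Tw\Vert_\cX$. By \eqref{eq:reg}, Proposition \ref{prop:upper} applies for every $n\ge1$ with $r=Cr_\mu(n)$.

In case (b), Lemma \ref{lem:Lq} shows that Proposition \ref{prop:upper} applies with $(n,r,\delta)$ replaced by $(2n,Cr_\mu(n),\delta/2)$. In both cases we take $n$ to be a small multiple of $\log B$ and conclude as in Theorem \ref{thm:main}. Here \eqref{eq:reg} ensures that $r_\mu(n)\asymp r_\mu(\log B)$ and $\log(1/\epsilon)\le C\log\log B$.
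\end{proof}

\subsection{Examples}

We verify Assumption \ref{ass:main}(ii) by a volume argument. Let $n$ run through an increasing sequence of integers with bounded consecutive ratios. Suppose that for each $n$ there are linear functionals $\ell_1,\dots,\ell_n$ whose joint density under $\mu$ is at most $L^n$, and which satisfy
\begin{equation}
\label{eq:crit}
\sum_{j=1}^n|\ell_j(v)|\le Cn^{\beta+1}\Vert v\Vert_\cX\qquad(v\in\cX).
\end{equation}
An $\ell^1$-ball of radius $R$ in $\R^n$ has volume at most $(2eR/n)^n$. Hence every $r$-ball in $\cX$ has measure at most $(2eLCn^\beta r)^n$. Taking the largest $n$ in the sequence with $2eLCn^\beta r\le1/e$ proves (ii).

\begin{example}[Brownian motion and diffusions]
Let $\mu$ be Wiener measure, and let $C[0,1]\hookrightarrow\cX\hookrightarrow L^1[0,1]$. Level $l$ of the L\'evy--Ciesielski expansion consists of $2^l$ disjoint tents of height $2^{-l/2-1}$. This gives (i) with $\beta=1/2$. For (ii), take $\ell_j(v)=-\int vg_j'$, where $g_1,\dots,g_n$ are smooth $L^2$-normalized bumps with disjoint supports in $(0,1)$ and $|g_j'|\le Cn^{3/2}$. These functionals are independent standard normal variables and satisfy \eqref{eq:crit}. Thus
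\[
\Err_B(\mu,p)\asymp p\,(\log B)^{-3/2}.
\]
The same holds in $C[0,1]$ for the law of $dY=b(Y)\,dt+dW$, with fixed initial value and Lipschitz $b$, because the map $W\mapsto Y$ is bi-Lipschitz.
\end{example}

\begin{example}[Gaussian random fields]
Let $s>0$, and let $\mu$ be any centered Gaussian measure on $C(\T^d)$ whose Cameron--Martin space is $H^{s+d/2}(\T^d)$, with an equivalent norm. Mat\'ern fields are an example, but stationarity is not needed. Let $C(\T^d)\hookrightarrow\cX\hookrightarrow L^1(\T^d)$.

Let $(g_j)$ be the periodic Meyer wavelet basis, ordered by level $l=l(j)$. There are $\asymp2^{dl}$ wavelets on level $l$. The functions $2^{-(s+d/2)l(j)}g_j$ form a Riesz basis of $H^{s+d/2}$, and
\[
\Big\Vert\sum_{l(j)=l}a_jg_j\Big\Vert_\infty\le C2^{dl/2}\max_j|a_j|;
\]
see \cite{Mey}. By the first property, a constant multiple of the sequence $\ell_j(u)=2^{(s+d/2)l(j)}\langle u,g_j\rangle$ satisfies \eqref{eq:cov}. The second property gives (i) with $\beta=s/d$. By duality it also gives $\sum_{l(j)=l}|\ell_j(v)|\le C2^{(s+d)l}\Vert v\Vert_{L^1}$, which is \eqref{eq:crit}. Hence
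\[
\Err_B(\mu,p)\asymp p\,(\log B)^{-s/d-1}
\]
in every one of these norms.
\end{example}

\begin{example}[Product measures on Hilbert spaces]
Let $u=\sum_j\sqrt{\lambda_j}Z_je_j$, with orthonormal $e_j$ and $\sqrt{\lambda_j}\asymp j^{-\alpha}$, $\alpha>1/2$. As in \cite{Lan}, let the $Z_j$ be independent, with $\E Z_j^2=1$ and uniformly bounded densities. Suppose also that they are uniformly Lipschitz functions of standard normal variables; this includes uniform coefficients. The Cauchy--Schwarz inequality gives \eqref{eq:crit} for $\ell_j=\langle\slot,e_j\rangle/\sqrt{\lambda_j}$ and $\beta=\alpha-1/2$. Summing over dyadic blocks gives (i). The rate is $p\,(\log B)^{-\alpha-1/2}$. At $p=2$ this is the exponent found for sampling in \cite{Liu}.
\end{example}

\begin{remark}[Averaging need not help]
Small ball and covering estimates alone do not imply the upper bound. Let $u=\sum_j\pm j^{-\beta}e_j\in c_0$, with independent fair signs. Condition (ii) holds, and $2^n$ balls of radius $n^{-\beta}$ cover the support. But the first $n$ signs split the support into $2^n$ sets at mutual distance at least $2n^{-\beta}$. Every assignment of the values $\pm n^{-\beta}$ to these sets extends to an element of $\Lip_1(c_0)$. The argument of Proposition \ref{prop:lower} then gives $\Err_B(\mu,1)\ge c(\log B)^{-\beta}$.
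\end{remark}

\subsection{Operators, samples and generic functionals}

Assumption \ref{ass:main} is in force throughout this subsection. Let $\cO$ be the class of operators $\cG:\cX\to C([0,1]^k)$ with
\[
|\cG(u)(y)|\le1,\qquad|\cG(u)(y)-\cG(v)(y')|\le\Vert u-v\Vert_\cX+|y-y'|.
\]
The sharp dependence on $p$ determines the rate for this class.

\begin{corollary}[Function-valued operators]
\label{cor:operators}
The optimal worst-case error over $\cO$ of a $B$-bit architecture, measured by $\E_{u\sim\mu}\Vert\cG(u)-\Phi(u;\theta)\Vert_\infty$, is of order
\[
\frac{\log\log B}{(\log B)^{\beta+1}}.
\]
\end{corollary}

\begin{proof}
Take a uniform grid in $[0,1]^k$ with mesh of order $(\log B)^{-\beta-1}$. It has $M$ points, where $p:=\log M\asymp\log\log B$. At each grid point $y$, encode $\cG(\slot)(y)$ in $L^p(\mu)$ with $\lfloor B/M\rfloor$ bits. By Theorem \ref{thm:main}, the expected maximum of the $M$ errors is at most $CM^{1/p}p(\log B)^{-\beta-1}$, and $M^{1/p}=e$. Multilinear interpolation gives the upper bound. The lower bound is proved in Section \ref{sec:lower-cor}.
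\end{proof}

\begin{corollary}[Sampling]
\label{cor:samples}
Fix $1\le p<\infty$. For estimators $\widehat\cG$ using $N$ exact evaluations of $\cG$,
\[
\inf_{\widehat\cG}\sup_{\cG\in\Lip_1(\cX)}\big(\E\Vert\cG-\widehat\cG\Vert_{L^p(\mu)}^p\big)^{1/p}\asymp(\log N)^{-\beta-1}.
\]
Independent samples from $\mu$ attain this rate, and randomized adaptive queries do not improve it.
\end{corollary}

\begin{proof}
Let $B=\lfloor\sqrt N\rfloor$. Take an $\epsilon$-net of at most $2^B$ functions with values in $[-1,1]$, where $\epsilon=2\Err_B(\mu,p)$. Let $\widehat\cG$ minimize the empirical mean of $|\cG-g|^p$ over $g$ in this net. By Hoeffding's inequality, the largest deviation of these means from their expectations has expected value at most $C2^p\sqrt{B/N}$. Hence $\E\Vert\cG-\widehat\cG\Vert_p^p\le\epsilon^p+C2^pN^{-1/4}$. The lower bound is proved in Section \ref{sec:lower-cor}.
\end{proof}

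The Baire category argument of \cite[Section 4]{Lan} now applies with the sharp exponent.

\begin{corollary}[Generic functionals]
Fix $p$, a sequence of $B$-bit architectures $\Phi_B$, and positive numbers $\epsilon_B=o((\log B)^{-\beta-1})$. For a residual set of $\cG\in\Lip_1(\cX)\subset L^p(\mu)$, the error $\min_\theta\Vert\cG-\Phi_B(\slot;\theta)\Vert_{L^p(\mu)}$ is not $O(\epsilon_B)$.
\end{corollary}

\begin{proof}
The class is convex, and it is compact in $L^p(\mu)$ by the Arzel\`a--Ascoli theorem and dominated convergence. For $M\in\N$, the set on which the error is at most $M\epsilon_B$ for all $B\ge M$ is closed. If it had an interior point $\cG_0$, it would contain $(1-t)\cG_0+t\,\Lip_1(\cX)$ for some $t>0$. This would give $\Err_B(\mu,p)\le M\epsilon_B/t$, contradicting Theorem \ref{thm:main}. The union of these sets is therefore meagre.
\end{proof}

\section{Lower bounds on the metric entropy}
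\label{sec:lower}

The arguments in this section use only the metric of $\cX$.

\begin{setting}
\label{set:lower}
Let $0<r\le1$, $2\le n\le m$ and $1\le p\le n$. We assume that
\begin{enumerate}[(a)]
\item a union $U$ of at most $e^m$ balls of radius $r$ has $\mu(U)\ge1/2$;
\item every ball of radius $4r$ has measure at most $e^{-n}$.
\end{enumerate}
We write $s=pr/(2m)$.
\end{setting}

\begin{proposition}
\label{prop:lower}
In Setting \ref{set:lower}, if $B\le e^{n-p}/32$, then
\[
\Err_B(\mu,p)\ge\frac{pr}{90m}.
\]
\end{proposition}

\subsection{Random bumps}

\begin{lemma}
\label{lem:bumps}
In Setting \ref{set:lower}, there is a finite family of random functions $\phi_i:\cX\to[0,s]$ with the following properties.
\begin{enumerate}[(1)]
\item The sets $\{\phi_i>0\}$ are disjoint, and $\cG_\sigma=\sum_i\sigma_i\phi_i\in\Lip_1(\cX)$ for all signs $\sigma_i$.
\item For every $u\in\cX$, we have $\PP(\max_i\phi_i(u)=s)\ge e^{-p}$.
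\item With probability at least $1-e^{-2m}$, all the sets $A_i=U\cap\{\phi_i=s\}$ have measure at most $e^{-n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u_i$ be the centers of the balls in (a). By (b), there are at least two. Let $E_i$ be independent standard exponential variables, and define
\[
S_i(u)=\Vert u-u_i\Vert-\frac rmE_i,\qquad
\phi_i(u)=\min\Big\{s,\ \tfrac12\big(\min_{k\ne i}S_k(u)-S_i(u)\big)_+\Big\}.
\]
Each $\phi_i$ is $1$-Lipschitz, and is positive only where $S_i$ is the unique smallest score. If $\phi_i(u)>0$ and $\phi_k(v)>0$ with $i\ne k$, then
\[
\phi_i(u)+\phi_k(v)\le\tfrac12\big(S_k(u)-S_i(u)+S_i(v)-S_k(v)\big)\le\Vert u-v\Vert.
\]
Since $s\le1$, this proves (1).

For all real $t$ we have $\PP(E_i\ge t+p)\ge e^{-p}\PP(E_i\ge t)$. Conditioning on the other variables gives
\[
\PP(\phi_i(u)=s)\ge e^{-p}\,\PP\big(S_i(u)\le\min_{k\ne i}S_k(u)\big).
\]
The events on the left are disjoint and those on the right cover the probability space. Summing over $i$ proves (2).

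With probability at least $1-e^me^{-3m}$, all $E_i$ are at most $3m$. On this event, every $u\in A_i$ satisfies
\[
\Vert u-u_i\Vert\le S_i(u)+3r=\min_kS_k(u)+3r\le4r.
\]
Thus (3) follows from (b).
\end{proof}

\begin{lemma}
\label{lem:signs}
Let finitely many numbers $a_i\in[0,e^{-n}]$ have sum $a>0$, and let $B\le ae^n/8$. For any collection of at most $2^B$ sign vectors $\tau$, there is a sign vector $\sigma$ such that $\sum_{i:\,\sigma_i=\tau_i}a_i\ge a/4$ for every $\tau$ in the collection.
\end{lemma}

\begin{proof}
Choose $\sigma$ uniformly. By Hoeffding's inequality, the condition fails for a given $\tau$ with probability at most $\exp(-a^2/(8\sum_ia_i^2))\le\exp(-ae^n/8)$. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $a_i=\mu(A_i)$ and $a=\sum_ia_i$. The expectation of $a$, restricted to the event in Lemma \ref{lem:bumps}(3), is at least $e^{-p}/2-e^{-2m}\ge e^{-p}/4$. We can thus fix a realization with
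\begin{equation}
\label{eq:masses}
a\ge e^{-p}/4,\qquad\max_ia_i\le e^{-n}.
\end{equation}
For any measurable $g$ we have $|s-g|^p+|s+g|^p\ge2s^p$. Hence there are signs $\tau_i(g)$ with
\[
\int_{A_i}|\tau_i(g)s-g|^p\,d\mu\ge s^pa_i.
\]
Apply Lemma \ref{lem:signs} to the vectors $\tau(g)$, where $g$ runs through the realizations of a $B$-bit architecture. The resulting $\cG_\sigma$ has distance at least
\[
s(a/4)^{1/p}\ge\frac{s}{16e}\ge\frac{pr}{90m}
\]
from each of them.
\end{proof}

\subsection{Lower bounds for operators and for sampling}
\label{sec:lower-cor}

We use the parameters $n,m,r$ from the proof of Theorem \ref{thm:main}. Thus $m\asymp n$ and $r\asymp n^{-\beta}$.

\begin{proof}[Lower bound in Corollary \ref{cor:operators}]
Let $p=\log n$ and $M=\lceil n\rceil$. Take $M$ independent copies $(\phi_i^l)_i$ of the family in Lemma \ref{lem:bumps}. Each $u\in U$ belongs to one of the sets $A_i^l$ with probability at least $1-(1-1/n)^M\ge1-1/e$. For large $n$, there is therefore a realization in which the union of these sets has measure at least $1/4$, while each has measure at most $e^{-n}$. Shrink the sets to make them disjoint without changing their union.

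Choose $y_1,\dots,y_M\in[0,1]^k$ at mutual distance at least $1/M$. For large $n$ this exceeds $2s\asymp n^{-\beta-1}\log n$. The operators
\[
\cG_\sigma(u)(y)=\sum_{l,i}\sigma_i^l\min\big\{\phi_i^l(u),\ (s-|y-y_l|)_+\big\}
\]
then belong to $\cO$. For any realization $g$ of an architecture,
\[
\E\Vert\cG_\sigma(u)-g(u)\Vert_\infty\ge\sum_{l,i}\int_{A_i^l}|\sigma_i^ls-g(u)(y_l)|\,d\mu(u).
\]
Lemma \ref{lem:signs}, applied as above, gives a worst-case error of at least $s/16$.
\end{proof}

\begin{proof}[Lower bound in Corollary \ref{cor:samples}]
Take $n=2\log N+4$, fix bumps satisfying \eqref{eq:masses}, and choose $\sigma$ uniformly. An evaluation of $\cG_\sigma$ reveals at most one sign. Given the observations and the estimator's randomness, the unrevealed signs remain uniform. Their sets $A_i$ have total measure at least $a-Ne^{-n}\ge a/2$ for large $N$. Thus $\E\Vert\cG_\sigma-\widehat\cG\Vert_p^p\ge s^pa/2$, which proves the claim.
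\end{proof}

\section{Upper bounds on the metric entropy}
\label{sec:upper}

By a \emph{sequence space} we mean a Banach space $\cS\subset\R^\N$ in which the unit vectors $e_j$ form a $1$-unconditional Schauder basis. In particular, $|v_j|\le|w_j|$ for all $j$ implies $\Vert v\Vert_\cS\le\Vert w\Vert_\cS$.

\begin{proposition}
\label{prop:upper}
Let $\Sigma$ satisfy \eqref{eq:cov}, let $\cS$ be a sequence space with $\gamma_\Sigma(\cS)=1$, and let $\mu$ be the image of $\gamma_\Sigma$ under a $1$-Lipschitz map $T:\cS\to\cX$. Suppose that, for some $n\ge1$ and $r,\delta>0$,
\begin{equation}
\label{eq:multi}
\gamma_\Sigma\big(\Vert w\Vert_\cS\le2^{-\delta i}r\big)\ge\exp(-2^in),\qquad i=0,1,2,\dots
\end{equation}
There is a constant $C_*$, depending only on $\delta$ and $\kappa$, such that
\[
\cH(\Lip_1(\cX);\epsilon)_{L^p(\mu)}\le e^{C_*n}\big(p\log(8/\epsilon)\big)^3
\]
whenever $p\ge1$ and $C_*pr/n\le\epsilon\le1$.
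\end{proposition}

Quantizing the input with $e^{O(n)}$ cells gives accuracy of order $r$. The point of the proposition is the additional factor $p/n$. Its hypotheses hold throughout this section, and constants depend only on $\delta$ and $\kappa$.

\subsection{From small balls to a box}

We first place a box inside a ball of radius $O(r)$. Its side lengths will serve as weights for the partial derivatives.

\begin{lemma}
\label{lem:box}
There are numbers $\rho_j>0$ such that
\begin{equation}
\label{eq:box}
\sup_N\Big\Vert\sum_{j\le N}\rho_je_j\Big\Vert_\cS\le r':=\frac{r}{1-2^{-\delta/2}},
\qquad
\prod_{j\ge1}\sum_{k\ge0}e^{-\rho_jk^{1/4}}\le e^{Cn}.
\end{equation}
\end{lemma}

\begin{proof}
Let $K_i$ be the ball in \eqref{eq:multi}. By Anderson's inequality, $\gamma(K_i)\ge\exp(-2^in)$. For $W\sim\gamma$, put
\[
h_{ij}=\E\big[|W_j|\,\big|\,W\in K_i\big],\qquad\rho_j=\sum_{i\ge0}2^{\delta i/2}h_{ij}.
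\]
Convexity and unconditionality of the norm give $\Vert\sum_{j\le N}h_{ij}e_j\Vert_\cS\le2^{-\delta i}r$. Summing over $i$ shows that each $\rho_j$ is finite and proves the first bound.

For a finite set $J$, Jensen's inequality on $K_i$ and independence under $\gamma$ give
\[
\gamma(K_i)\,e^{-|J|}\le\E\exp\Big(-\sum_{j\in J}\frac{|W_j|}{h_{ij}}\Big)\le\prod_{j\in J}h_{ij}.
\]
In the last step we used that the normal density is at most $1/2$. Consequently,
\begin{equation}
\label{eq:logsum}
\sum_j\log_+\frac1{eh_{ij}}\le2^in.
\end{equation}
At most $2^in$ indices thus have $h_{ij}<e^{-2}$. Writing $x_i=e^{-2}2^{\delta i/2}$, we obtain
\[
\#\{j:\rho_j<x_i\}\le2^in.
\]

Let $z(\rho)=\log\sum_{k\ge0}e^{-\rho k^{1/4}}$. Comparison with an integral gives $z(\rho)\le\log(1+24\rho^{-4})$ for all $\rho>0$, and $z(\rho)\le Ce^{-\rho/2}$ for $\rho\ge x_0$. There are at most $n$ indices with $\rho_j<x_0$. Since $\rho_j\ge h_{0j}$, they contribute at most $Cn$ to $\sum_jz(\rho_j)$, by \eqref{eq:logsum}. Grouping the other indices according to $x_{i-1}\le\rho_j<x_i$, we bound their contribution by
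\[
C\sum_{i\ge1}2^in\,e^{-x_{i-1}/2}\le Cn.\qedhere
\]
\end{proof}

We call a function on $\R^\N$ \emph{cylindrical} if it is a bounded Lipschitz function of finitely many coordinates. For such a function we define
\[
V(F)=\int\sum_j\rho_j|\partial_jF|\,d\gamma_\Sigma.
\]
Let $\cC$ be the convex set of cylindrical functions with
\[
|F|\le1,\qquad\sum_j\rho_j|\partial_jF|\le r'\quad\text{almost everywhere}.
\]
If $\cG\in\Lip_1(\cX)$, then $F_N(w)=\cG(T(\sum_{j\le N}w_je_j))$ belongs to $\cC$. Indeed, at a point of differentiability, the sum above is the derivative of $F_N$ in a direction $\sum_{j\le N}\pm\rho_je_j$, whose norm is at most $r'$. Moreover, $F_N\to\cG\circ T$ in $L^p(\gamma_\Sigma)$ by dominated convergence. It will therefore suffice to cover $\cC$.

\subsection{Approximation of level sets}

The next lemma bounds a \emph{squared} error by the \emph{first} power of $V$. It is effective for functions close to indicators.

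\begin{lemma}
\label{lem:space}
There is a subspace $\cE\subset L^2(\gamma_\Sigma)$ of dimension at most $e^{Cn}$ such that every cylindrical $F$ with values in $[0,1]$ satisfies
\begin{equation}
\label{eq:space}
\dist_{L^2(\gamma_\Sigma)}(F,\cE)^2\le\frac{10\kappa}{n}\,V(F).
\end{equation}
\end{lemma}

\begin{proof}
For a finitely supported multi-index $\nu$, let $\omega(\nu)=\sum_j\rho_j\nu_j^{1/4}$, and put
\[
\cP=\operatorname{span}\{w^\nu:\omega(\nu)\le n\}.
\]
By \eqref{eq:box}, $\dim\cP\le e^n\sum_\nu e^{-\omega(\nu)}\le e^{Cn}$. The index set is downward closed. Hence $\cP$ is invariant under translations and is also spanned by the corresponding Hermite polynomials.

\emph{Step 1: independent coordinates.} Let $\widehat F(\nu)$ be the coefficients of $F$ in the orthonormal Hermite basis of $L^2(\gamma)$. Fix $j$. For $W\sim\gamma$, let $W^t$ be obtained by replacing $W_j$ with $W_j\cos t+W'\sin t$, where $W'$ is an independent standard normal variable. Then $W^t\sim\gamma$, and the $t$-derivative of its $j$-th coordinate is standard normal and independent of $W^t$. Since $0\le F\le1$, integration along the rotation gives
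\begin{align*}
\sum_\nu(1-\cos^{\nu_j}t)\,\widehat F(\nu)^2
&=\tfrac12\E|F(W^t)-F(W)|^2\\
&\le\tfrac12\E|F(W^t)-F(W)|\le\tfrac t2\Vert\partial_jF\Vert_{L^1(\gamma)}.
\end{align*}
For an integer $k\ge1$, take $t=k^{-1/2}$. As $\cos^kt\le e^{-1/2}$, we obtain
\[
\sum_{\nu:\,\nu_j\ge k}\widehat F(\nu)^2\le2k^{-1/2}\Vert\partial_jF\Vert_{L^1(\gamma)}.
\]
Multiply by $k^{1/4}-(k-1)^{1/4}\le k^{-3/4}$ and sum over $k$. Since $\sum_kk^{-5/4}\le5$, this yields $\sum_\nu\nu_j^{1/4}\widehat F(\nu)^2\le10\Vert\partial_jF\Vert_{L^1(\gamma)}$. Summing over $j$ with weights $\rho_j$, we find
\begin{equation}
\label{eq:product}
\dist_{L^2(\gamma)}(F,\cP)^2\le\frac1n\sum_\nu\omega(\nu)\widehat F(\nu)^2\le\frac{10}n\int\sum_j\rho_j|\partial_jF|\,d\gamma.
\end{equation}

\emph{Step 2: correlated coordinates.} Let $Y_1,\dots,Y_\kappa$ be independent centered Gaussian sequences with covariance $\Sigma/\kappa$ and common law $\lambda$. Their sum $Y$ has law $\gamma_\Sigma$. By \eqref{eq:cov}, we can choose further independent centered Gaussian sequences $Y'$ and $Z$ with covariances $I-\Sigma/\kappa$ and $\Sigma-I$. Then $Y_1+Y'\sim\gamma$, and $Y'+Z$ has the same law as $Y_2+\dots+Y_\kappa$.

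Let $q_z$ be the $L^2(\gamma)$-projection of $F(\slot+z)$ onto $\cP$. Applying \eqref{eq:product} to this translate and averaging over $Z$, we get
\[
\E\,|F(Y_1+Y'+Z)-q_Z(Y_1+Y')|^2\le10V(F)/n.
\]
Every translate $q_z(\slot+y')$ lies in $\cP$. Therefore
\begin{equation}
\label{eq:onevar}
\E\,\dist_{L^2(\lambda)}\big(F(\slot+Y_2+\dots+Y_\kappa),\cP\big)^2\le10V(F)/n.
\end{equation}

Put $\widetilde F(y_1,\dots,y_\kappa)=F(y_1+\dots+y_\kappa)$. On $L^2(\lambda^{\otimes\kappa})$, let $\Pi_i$ be the orthogonal projection onto $\cP$ in the $i$-th variable. By \eqref{eq:onevar} and symmetry, $\Vert(I-\Pi_i)\widetilde F\Vert^2\le10V(F)/n$ for each $i$. These projections commute, so
\[
\Vert\widetilde F-\Pi_1\cdots\Pi_\kappa\widetilde F\Vert^2\le\sum_{i=1}^\kappa\Vert(I-\Pi_i)\widetilde F\Vert^2\le10\kappa V(F)/n.
\]
Let $\cE$ be the image of $\cP^{\otimes\kappa}$ under conditional expectation given $Y$. This operation is a contraction and maps $\widetilde F$ to $F$. Thus \eqref{eq:space} holds, and $\dim\cE\le(\dim\cP)^\kappa\le e^{Cn}$.
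\end{proof}

From now on, norms of functions are taken with respect to $\gamma_\Sigma$. We cut a function into horizontal slices and apply Lemma \ref{lem:space} to each. The slices grow geometrically, so that the range of the function enters only through its logarithm.

\begin{lemma}
\label{lem:slices}
Let $\eta=1/600$ and $M\ge1$. The set of cylindrical functions $f$ with
\[
\Vert f\Vert_1\le1,\qquad|f|\le M,\qquad V(f)\le\frac{\eta n}{40\kappa}
\]
can be partitioned into at most $\exp(e^{Cn}\log^2(2M))$ sets of $L^1$-diameter at most $1/50$.
\end{lemma}

\begin{proof}
The positive and negative parts of $f$ satisfy the same three bounds. It thus suffices to partition the nonnegative functions into sets of diameter at most $6\eta=1/100$.

Let $t_0=0$ and $t_k=\eta(1+\eta)^{k-1}$ for $k\ge1$. Let $J$ be the first index with $t_J\ge M$. Then $J\le C\log(2M)$ and $t_J\le2M$. For $1\le k\le J$, set
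\[
\Delta_k=t_k-t_{k-1},\qquad f_k=\min\{1,(f-t_{k-1})_+/\Delta_k\}.
\]
We have $f=\sum_k\Delta_kf_k$ and, by the chain rule, $V(f)=\sum_k\Delta_kV(f_k)$.

At any point, at most one $f_k$ lies strictly between $0$ and $1$, and its index satisfies $\Delta_k\le\eta(1+f)$. Let $f'$ be a second nonnegative function in the set. Where both $f_k$ and $f_k'$ lie in $\{0,1\}$, we have $|f_k-f_k'|=|f_k-f_k'|^2$. Hence
\begin{equation}
\label{eq:slices}
\Vert f-f'\Vert_1\le4\eta+\sum_k\Delta_k\Vert f_k-f_k'\Vert_2^2.
\end{equation}

Let $P$ be the orthogonal projection onto $\cE$, and put $\zeta=\sqrt{\eta/(2M)}$. Partition the unit ball of $\cE$ into at most $(1+4/\zeta)^{\dim\cE}$ cells of diameter at most $\zeta$. Classify $f$ by the cells containing $Pf_1,\dots,Pf_J$. The number of classes is as claimed. If $f$ and $f'$ are in the same class, Lemma \ref{lem:space} gives
\[
\sum_k\Delta_k\Vert f_k-f_k'\Vert_2^2\le\zeta^2t_J+\frac{20\kappa}n\big(V(f)+V(f')\big)\le2\eta.
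\]
Together with \eqref{eq:slices}, this proves the lemma.
\end{proof}

\subsection{From \texorpdfstring{$L^1$ to $L^p$}{L1 to Lp}}

Interpolating between $L^1$ and $L^\infty$ would lose a power of the accuracy. Instead, we encode the signed $p$-th power of the current residual and take a short step in the decoded direction. Write $x^{\langle p\rangle}=\operatorname{sign}(x)|x|^p$.

\begin{lemma}
\label{lem:step}
For all $x,y\in\R$ and $p\ge1$,
\[
\Big|x-\frac y{2p}\Big|^p\le e^{-1/4}|x|^p+5\,\big|x^{\langle p\rangle}-y^{\langle p\rangle}\big|.
\]
\end{lemma}

\begin{proof}
Let $\Delta=|x^{\langle p\rangle}-y^{\langle p\rangle}|$. If $\Delta<|x|^p/2$, then $y/x\in[1/2,3/2]$, and the left side is at most $(1-\frac1{4p})^p|x|^p\le e^{-1/4}|x|^p$. Otherwise $|x|^p$ and $|y|^p$ are both at most $3\Delta$. The left side is then at most $3(1+\frac1{2p})^p\Delta\le3\sqrt e\,\Delta\le5\Delta$.
\end{proof}

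\begin{lemma}
\label{lem:contract}
Let $g\in\cC$ and $80\kappa pr'/(\eta n)\le R\le1$. The set $\{F\in\cC:\Vert F-g\Vert_p\le R\}$ can be covered by at most
\[
\exp\big(e^{Cn}p^2\log^2(4/R)\big)
\]
balls in $L^p$ of radius $0.9^{1/p}R$, with centers in $\cC$.
\end{lemma}

\begin{proof}
To each $F$ in this set associate $f=R^{-p}(F-g)^{\langle p\rangle}$. Then $\Vert f\Vert_1\le1$ and $|f|\le(2/R)^p$. The pointwise derivative bounds for $F$ and $g$, followed by H\"older's inequality, give
\[
V(f)\le\frac{2pr'}{R^p}\int|F-g|^{p-1}\,d\gamma_\Sigma\le\frac{2pr'}R\le\frac{\eta n}{40\kappa}.
\]
Lemma \ref{lem:slices} therefore partitions the set into the stated number of classes.

Choose a representative $F'$ of each nonempty class, with associated function $f'$, and put
\[
g'=g+\frac{F'-g}{2p}.
\]
By convexity, $g'\in\cC$. For every $F$ in the class of $F'$, Lemma \ref{lem:step} yields
\[
\Vert F-g'\Vert_p^p\le e^{-1/4}R^p+5R^p\Vert f-f'\Vert_1\le\big(e^{-1/4}+\tfrac1{10}\big)R^p\le0.9R^p.\qedhere
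\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Choose $C_*$ large enough that $\epsilon/2\ge80\kappa pr'/(\eta n)$. The ball of radius $1$ about $0\in\cC$ contains $\cC$. Apply Lemma \ref{lem:contract} repeatedly to all balls of the current cover, until the radius is at most $\epsilon/2$. This is possible because the centers remain in $\cC$. It takes at most $1+10p\log(2/\epsilon)$ rounds, and each round starts from a radius $R>\epsilon/2$. Hence
\[
\cH(\cC;\epsilon/2)_{L^p(\gamma_\Sigma)}\le e^{Cn}\big(p\log(8/\epsilon)\big)^3.
\]

The same finite union of closed balls covers the closure of $\cC$, and so contains $\cG\circ T$ for every $\cG\in\Lip_1(\cX)$. Choose one such function from each ball that contains one. The map $\cG\mapsto\cG\circ T$ is an isometry from $L^p(\mu)$ into $L^p(\gamma_\Sigma)$, so the chosen functionals form an $\epsilon$-net of $\Lip_1(\cX)$. Enlarging $C_*$ completes the proof.
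\end{proof}

\begin{remark}[An explicit model for $p=1$]
\label{rem:explicit}
For $p=1$ no iteration is needed. Cut the range $[-1,1]$ into $J$ intervals of length $\Delta=2/J$, and write $F=-1+\Delta\sum_kF_k$ with slices $F_k$ as above. The function $\chi(x)=(2x-\frac12)_+-(2x-\frac32)_+$ satisfies $|a-\chi(x)|\le16|a-x|^2$ for $a\in\{0,1\}$. By Lemma \ref{lem:space}, every $F\in\cC$ therefore satisfies
\[
\Big\Vert F+1-\Delta\sum_{k=1}^J\chi(PF_k)\Big\Vert_1\le\Delta+\frac{160\kappa r'}n.
\]
With $J=\lceil n/r'\rceil$, the accuracy $O(r/n)$ is thus attained by one hidden layer of $2J$ ReLU neurons acting on $e^{O(n)}$ fixed features of $w$. When $\Sigma=I$, these features are Hermite polynomials.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

For the input measures considered here, the curse of parametric complexity in expectation has a simple description. A table with $B$ entries resolves the input to the scale at which balls have probability about $1/B$. The best $B$-bit model improves on this scale by the factor $p/\log B$, up to constants, and no model does better. The norm on the input space affects the rate only through the small ball probabilities. For a Mat\'ern field, stability in $L^1$ is a much stronger requirement than stability in the sup-norm, yet the two classes have the same rate.

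Two questions remain open. First, the lower bound in Theorem \ref{thm:gauss} holds for every Gaussian measure satisfying \eqref{eq:reg}, but we have not proved the upper bound in that generality. Our argument needs an unconditional norm which dominates the input norm and has comparable small ball probabilities. Second, for $p>1$ our decoder is an abstract one. This suffices to determine the bit complexity, but we have not shown that a standard architecture, such as the one in Remark \ref{rem:explicit}, attains the sharp rate for these $p$.

\appendix

\section{A short summary of Gaussian measures}
\label{app:gauss}

We use the following classical facts \cite{Bog}. Here $\mu$ and $\mu'$ are centered Gaussian measures on a separable Banach space or on $\R^\N$, and $K$ is a symmetric convex Borel set.
\begin{itemize}
\item \emph{Anderson's inequality.} We have $\mu(K+x)\le\mu(K)$ for all $x$. If the covariance of $\mu$ is at most that of $\mu'$, then $\mu(K)\ge\mu'(K)$.
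\item \emph{The shift inequality.} For $h\in H_\mu$, we have $\mu(K+h)\ge\exp(-\frac12\Vert h\Vert_{H_\mu}^2)\,\mu(K)$.
\item \emph{Isoperimetry.} Let $U_\mu$ be the unit ball of $H_\mu$ and $\Psi$ the standard normal distribution function. If $A$ is closed and $\mu(A)\ge\Psi(a)$, then $\mu(A+tU_\mu)\ge\Psi(a+t)$ for $t\ge0$.
\item \emph{The zero--one law.} A Borel linear subspace has measure $0$ or $1$.
\end{itemize}

The next lemma is a standard form of the link between small balls and covering; see \cite{KL,DFMS}.

\begin{lemma}
\label{lem:cover}
Let $\mu$ be a centered Gaussian measure on a separable Banach space, with $\mu(\Vert u\Vert\le r)\ge e^{-n}$. Then at most $e^{2n}$ balls of radius $3r$ cover a set of measure at least $1/2$.
\end{lemma}

\begin{proof}
Let $K$ be the centered ball of radius $r$, and let $t=\sqrt{2n}$. Since $\Psi(-t)\le e^{-n}$, isoperimetry gives $\mu(K+tU_\mu)\ge1/2$. Choose a maximal subset of $tU_\mu$ with mutual distances greater than $2r$. The $r$-balls about its points are disjoint, and each has measure at least $e^{-2n}$ by the shift inequality. There are thus at most $e^{2n}$ points. By maximality, the $3r$-balls about them cover $K+tU_\mu$.
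\end{proof}

\begin{lemma}
\label{lem:smallball}
There is $A=A(\beta,\kappa)$ such that $\gamma_\Sigma(\Vert w\Vert_\beta\le An^{-\beta})\ge e^{-n}$ for all $n\ge1$.
\end{lemma}

\begin{proof}
Since $\Sigma\le\kappa I$, Anderson's inequality reduces the claim to the measure $\gamma$. Fix an integer $k\ge0$, and put $a_b=2^{\beta(b-k)-\beta|b-k|/2}$. If $|w_j|\le a_b$ whenever $2^b\le j<2^{b+1}$, then $\Vert w\Vert_\beta\le C2^{-\beta k}$.

For a standard normal variable $W$, the quantity $-\log\PP(|W|\le a)$ is at most $C+\log(1/a)$ if $a\le1$, and at most $Ce^{-a^2/2}$ if $a\ge1$. The negative logarithm of the probability of the event above is therefore at most
\[
C\sum_{b<k}2^b(1+k-b)+C\sum_{b\ge k}2^b\exp\big(-2^{\beta(b-k)-1}\big)\le C_12^k.
\]
For $n\ge C_1$, take the largest $k$ with $C_12^k\le n$. The range $1\le n<C_1$ is covered by increasing $A$.
\end{proof}

\section{Gaussian measures on \texorpdfstring{$L^q$}{Lq}}

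For $q\le2$, a change of density gives a Hilbert norm with the small ball probabilities needed in \eqref{eq:multi}. This norm may depend on $n$.

\begin{lemma}
\label{lem:Lq}
Let $\mu$ be a centered Gaussian measure on $L^q(D)$, $1\le q\le2$, satisfying \eqref{eq:reg}. For every $n\ge1$ there are a sequence space $\cS$ with $\gamma(\cS)=1$ and a linear contraction $T:\cS\to L^q(D)$ mapping $\gamma$ to $\mu$, such that
\[
\gamma\big(\Vert w\Vert_\cS\le C2^{-\delta i/2}r_\mu(n)\big)\ge\exp(-2^{i+1}n),\qquad i=0,1,2,\dots
\]
The constant $C$ does not depend on $n$ or $i$.
\end{lemma}

\begin{proof}
Let $\mu_i$ be $\mu$ conditioned on the ball $\{\Vert u\Vert_q\le r_\mu(2^in)\}$, which has measure at least $\exp(-2^in)$. Choose a jointly measurable version of $(u,x)\mapsto u(x)$, and set
\[
b_i(x)=\int|u(x)|\,d\mu_i(u),\qquad b=\sum_{i\ge0}2^{\delta i/2}b_i.
\]
By Minkowski's inequality, $\Vert b_i\Vert_q\le r_\mu(2^in)$. Thus \eqref{eq:reg} gives $\Vert b\Vert_q\le Cr_\mu(n)$.

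Each $\mu_i$ is log-concave. By Borell's lemma \cite{Bor}, every continuous linear functional $\ell$ satisfies $\Vert\ell\Vert_{L^2(\mu_i)}\le C\Vert\ell\Vert_{L^1(\mu_i)}$, with an absolute constant. Apply this to the averages of $u$ over small balls about $x$. For almost every $x$, these converge to $u(x)$ in $L^1(\mu_i)$, by the differentiation theorem for Bochner integrals. Fatou's lemma then gives
\begin{equation}
\label{eq:reverse}
\int u(x)^2\,d\mu_i(u)\le Cb_i(x)^2\le C2^{-\delta i}b(x)^2.
\end{equation}

Let $\cZ$ be the separable Hilbert space of functions vanishing on $\{b=0\}$, with norm
\[
\Vert v\Vert_\cZ^2=\Vert b\Vert_q^{2-q}\int_{\{b>0\}}v^2b^{q-2}\,dx.
\]
H\"older's inequality gives $\Vert v\Vert_q\le\Vert v\Vert_\cZ$. By \eqref{eq:reverse}, each $\mu_i$ is concentrated on $\cZ$, and
\[
\int\Vert u\Vert_\cZ^2\,d\mu_i(u)\le C2^{-\delta i}\Vert b\Vert_q^2.
\]
The zero--one law implies $\mu(\cZ)=1$, and Markov's inequality gives
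\[
\mu\big(\Vert u\Vert_\cZ\le C2^{-\delta i/2}r_\mu(n)\big)\ge\tfrac12\exp(-2^in)\ge\exp(-2^{i+1}n).
\]

The restrictions of continuous functionals on $L^q(D)$ are dense in $\cZ^*$, so $\mu$ is a centered Gaussian measure on $\cZ$. Let $u=\sum_j\sqrt{\lambda_j}W_jf_j$ be its Karhunen--Lo\`eve expansion there, with all $\lambda_j>0$. There are infinitely many terms, since otherwise $r_\mu$ would decay exponentially, contrary to \eqref{eq:reg}. We take $\Vert w\Vert_\cS^2=\sum_j\lambda_jw_j^2$ and $Tw=\sum_j\sqrt{\lambda_j}w_jf_j$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGM} B.~Adcock, M.~Griebel and G.~Maier. The sample complexity of learning Lipschitz operators with respect to Gaussian measures. arXiv:2410.23440, 2024.

\bibitem{AMP} B.~Adcock, G.~Maier and R.~Parhi. Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805, 2025.

\bibitem{Aus} T.~Austin. On the failure of concentration for the $\ell_\infty$-ball. arXiv:1309.3315, 2013.

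\bibitem{BK} P.~Bizeul and B.~Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.

\bibitem{Bog} V.~I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.

\bibitem{Bor} C.~Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.} 12 (1974), 239--252.

\bibitem{CT} M.~G. Crandall and L.~Tartar. Some relations between nonexpansive and order preserving mappings. \emph{Proc. Amer. Math. Soc.} 78 (1980), 385--390.

\bibitem{DFMS} S.~Dereich, F.~Fehringer, A.~Matoussi and M.~Scheutzow. On the link between small ball probabilities and the quantization problem for Gaussian measures on Banach spaces. \emph{J. Theoret. Probab.} 16 (2003), 249--265.

\bibitem{DGDS} M.~J. Donahue, L.~Gurvits, C.~Darken and E.~Sontag. Rates of convex approximation in non-Hilbert spaces. \emph{Constr. Approx.} 13 (1997), 187--220.

\bibitem{Fri} E.~Friedgut. Boolean functions with low average sensitivity depend on few coordinates. \emph{Combinatorica} 18 (1998), 27--35.

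\bibitem{KOS} A.~Klivans, R.~O'Donnell and R.~Servedio. Learning geometric concepts via Gaussian surface area. \emph{Proc. FOCS}, 2008, 541--550.

\bibitem{KLM} N.~B. Kovachki, S.~Lanthaler and H.~Mhaskar. Data complexity estimates for operator learning. arXiv:2405.15992, 2024.

\bibitem{KL} J.~Kuelbs and W.~V. Li. Metric entropy and the small ball problem for Gaussian measures. \emph{J. Funct. Anal.} 116 (1993), 133--157.

\bibitem{LanPCA} S.~Lanthaler. Operator learning with PCA-Net: upper and lower complexity bounds. \emph{J. Mach. Learn. Res.} 24(318) (2023), 1--67.

\bibitem{Lan} S.~Lanthaler. Operator learning of Lipschitz operators: an information-theoretic perspective. arXiv:2406.18794, 2024.

\bibitem{LS} S.~Lanthaler and A.~M. Stuart. The parametric complexity of operator learning. arXiv:2306.15924, 2023.

\bibitem{Led} M.~Ledoux. Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. \emph{Bull. Sci. Math.} 118 (1994), 485--510.

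\bibitem{Liu} Y.~Liu. Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555, 2026.

\bibitem{Mey} Y.~Meyer. \emph{Wavelets and Operators}. Cambridge University Press, 1992.

\bibitem{MPX} G.~L. Miller, R.~Peng and S.~C. Xu. Parallel graph decompositions using random shifts. \emph{Proc. SPAA}, 2013, 196--203.

\bibitem{Pis} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, Springer, 1986, 167--241.

\bibitem{Sch} R.~E. Schapire. The strength of weak learnability. \emph{Machine Learning} 5 (1990), 197--227.

\bibitem{SSZ} C.~Schwab, A.~Stein and J.~Zech. Deep operator network approximation rates for Lipschitz operators. arXiv:2307.09835, 2023.

\end{thebibliography}

\end{document}
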